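# SHARP RETAIN–FORGET FRONTIERS FOR LINEAR LEAST-SQUARES UNLEARNING WITH PARTIAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unlearning algorithm with partial information about its training set faces two minimax problems, one on the retained data and one on the forgotten data. We determine how close a single algorithm can be guaranteed to come to both optima in linear least squares. If the inputs are known, some algorithm is always within a factor $4/3$ of both, and no smaller factor is possible in the worst case. For deterministic information, we find the entire frontier for any number of forget groups and any multiplicative uncertainty in the Hessians. In particular, if the retained Hessian is known only up to a factor $\kappa$, guaranteeing any finite forget factor costs a retain factor of at least $(\kappa+1)^2/(4\kappa)$. For known inputs and random information, such as a retained subsample, we find the entire frontier for two objectives: factors $\alpha,\beta\in[1,4]$ can be guaranteed exactly when $(\alpha-1)(\beta-1)\ge 1/9$. Finally, no such guarantee extends to a ReLU neuron. We construct an example with $n$ samples and $k$ deletions in which the original model, forget set and Hessian are known and the two minimax risks are at most $1$ and $0$. Yet removing any fixed fraction of the original model's forget risk costs retain risk $\Omega(n-k)$.

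## 1 INTRODUCTION

Machine unlearning asks for a model that behaves as though part of its training data had never been seen (Bourtoule et al., 2021). The retained data are often unavailable when a deletion request arrives. The algorithm must then work from the trained weights, the deleted samples, and perhaps a Hessian (Guo et al., 2020) or a retained subsample (Xie et al., 2026).

Anonymous (2027) model this situation by the set $S$ of datasets consistent with what the algorithm knows. They score an algorithm $\mathcal U$ in two ways. The **retain risk** $\mathsf R_{\rm r}(\mathcal U)$ is its worst-case excess loss on the retained data. The **forget risk** $\mathsf R_{\rm f}(\mathcal U)$ is its worst-case disagreement with the retrained model on the $k$ deleted inputs. For bounded losses, they show that the separate optima

$$\mathsf R_{\rm r}=\inf_{\mathcal U}\mathsf R_{\rm r}(\mathcal U),\qquad \mathsf R_{\rm f}=\inf_{\mathcal U}\mathsf R_{\rm f}(\mathcal U)$$

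have worst-case order $k$. They then compare the two goals under one fixed prior on $S$. Under such a prior, linear models with known inputs have no tradeoff, and their ReLU example has a tradeoff of order $k$.

A single prior cannot reveal the full conflict, because the datasets that are hardest for retaining need not be the hardest for forgetting. We therefore study the worst-case risks directly and ask for which factors $(\alpha,\beta)$ there is always one algorithm with

$$\mathsf R_{\rm r}(\mathcal U)\le\alpha\,\mathsf R_{\rm r}\qquad\text{and}\qquad \mathsf R_{\rm f}(\mathcal U)\le\beta\,\mathsf R_{\rm f}.$$

For linear models with known inputs, a classical argument from optimal recovery gives $(4,4)$: return the retrained model of any dataset in $S$ (Traub et al., 1988; DeVore et al., 2017). We know of no earlier sharp answer. Related work is discussed in Appendix A.

### 1.1 Our Contributions

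**Price functions (Section 3).** We introduce two functions that describe the answer for linear least squares. The first covers deterministic information, with any number of objectives and uncertain Hessians. The second covers random information, with two objectives and known Hessians.

**Lower bounds for linear models (Section 4).** Every choice of factors outside the resulting regions fails on a small explicit family of datasets. Four datasets with identical inputs rule out every common factor below $4/3$. A variant does the same when the algorithm has the original model, the forget set, and the Hessian to arbitrarily small relative error.

**An unbounded tradeoff for a ReLU neuron (Section 5).** We give a one-parameter example with a known original model, forget set and Hessian, in which $\mathsf R_{\rm r}\le1$ and $\mathsf R_{\rm f}=0$. Lowering the forget risk from $k$ to $k/4$ nevertheless forces retain risk $\Omega(n-k)$. The order-$k$ tradeoff of Anonymous (2027) thus grows to the largest order that bounded losses allow.

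**Matching upper bounds (Section 6).** Every choice of factors inside the regions is attained on every linear instance of the corresponding class. With known Hessians and $m$ objectives, the best common factor stays below $4$ for deterministic information, but equals $m/4+\Theta(\sqrt m)$ for random information.

## 2 Preliminaries

A dataset $D$ has $n$ samples, split into a retained set $D_r$ and a forget set $D_f$ of size $k$. The loss is $L(w;D)=\sum_{(x,y)\in D}(\phi_w(x)-y)^2$. The original model $w^\star$ minimizes $L(\cdot;D)$. The retrained model $z_D$ is the minimum-norm minimizer of $L(\cdot;D_r)$. The two costs of a weight $w$ are

$$\rho_{\rm r}(w;D)=L(w;D_r)-L(z_D;D_r),\qquad \rho_{\rm f}(w;D)=\sum_{(x,y)\in D_f}\big(\phi_w(x)-\phi_{z_D}(x)\big)^2 .$$

Outside Section 5, the model is linear: $\phi_w(x)=w^\top x$ with $w\in\mathbb R^d$. We allow $D_f$ to be divided into groups $D_2,\dots,D_m$, such as different users, each with its own forget cost. Put $D_1=D_r$ and $H_j(D)=\sum_{(x,y)\in D_j}xx^\top$, which is half the Hessian of group $j$. Writing $\|v\|_H^2=v^\top Hv$, the normal equations give all $m$ costs the same form:

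$$\rho_j(w;D)=\|w-z_D\|^2_{H_j(D)} .$$

For $m=2$, the indices $1,2$ stand for $\mathrm r,\mathrm f$.

An *instance* is a feasible set $S$ whose retrained models form a bounded set. Let $C$ be their closed convex hull. For a possibly randomized algorithm, define

$$\mathsf R_j(\mathcal U)=\sup_{D\in S}\mathbb E_{w\sim\mathcal U}\,\rho_j(w;D),\qquad \mathsf R_j=\inf_{\mathcal U}\mathsf R_j(\mathcal U).$$

A vector $r\in[1,\infty)^m$ is *attained* on the instance if one algorithm has $\mathsf R_j(\mathcal U)\le r_j\mathsf R_j$ for every $j$. It is *guaranteed* for a class if it is attained on every instance of the class, for all $d,n,k$. We consider two classes.

- **Deterministic information with uncertainty $(\kappa_1,\dots,\kappa_m)$.** The algorithm knows only $S$. There are matrices $A_j\succeq0$ with $A_j\preceq H_j(D)\preceq\kappa_jA_j$ for all $D\in S$. If the inputs of group $j$ are known, then $\kappa_j=1$.
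- **Random information with known Hessians.** Here $H_j(D)=A_j$ for all $D\in S$. The algorithm also observes a random $\omega$, and its risks are averaged over $\omega$. The law of $\omega$ has a density $p_D$ with respect to a fixed measure that is either $\sigma$-finite or a counting measure. Subsamples are covered by the second case.

The linear costs are convex, so Jensen's inequality lets us replace an algorithm's output by its mean given the observation. Our upper bounds output weights in $C$, and our lower bounds apply to all of $\mathbb R^d$. Restricting weights to a sufficiently large ball therefore changes nothing.

## 3 Price Functions for Retain and Forget Risks

For deterministic information, we will write the unlearned model as a weighted average and let each objective control one term. Let $e=(1,0)$. The price paid by an objective that controls a share $s\in[0,1]$ is given by a problem in the plane:

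$$\psi_\kappa(s):=\max\Big\{\|te-u\|_G^2:\ u\in\mathbb R^2,\ I\preceq G\preceq\kappa I,\ \|u\|_G\le1,\ 0\le t\le1-s+su_1\Big\}.\tag{1}$$

The origin represents the objective's own minimax solution, $u$ a retrained model, and $te$ the compromise. The frontier will be described by the condition

$$\text{there are } s_1,\dots,s_m\ge0 \text{ with } \textstyle\sum_js_j=1 \text{ and } r_j\ge\psi_{\kappa_j}(s_j)\text{ for all }j.\tag{D}$$

The proofs for this section are in Appendix B.

**Proposition 1 (Price of a share).** *The function $\psi_\kappa$ is non-increasing and at least $1$. For $r\ge1$, the set $\{s:\psi_\kappa(s)\le r\}$ is closed. Moreover,*

$$\psi_\kappa(0)=(1+\sqrt\kappa)^2,\qquad \psi_\kappa(1)=\frac{(\kappa+1)^2}{4\kappa},\qquad 
\psi_1(s)=\begin{cases}4(1-s)^2,& s\le1-1/\sqrt2,\\[2pt] \dfrac1{s(2-s)},& s\ge1-1/\sqrt2.\end{cases}$$

For random information, the shares may depend on the observation. For $\alpha\ge1$ and $\theta\in(0,1)$, define

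$$\Lambda_\alpha(\theta):=\max_{1\le\lambda\le\alpha}(\alpha-\lambda)\Big(\frac1{\theta^2}-\frac1\lambda\Big)=\begin{cases}(\alpha-1)(\theta^{-2}-1),&\theta\sqrt\alpha\le1,\\ (\sqrt\alpha/\theta-1)^2,&\theta\sqrt\alpha\ge1.\end{cases}$$

The second expression holds because the maximand is concave in $\lambda$, with stationary point $\theta\sqrt\alpha$. The corresponding condition is

$$\Lambda_\alpha(\theta)\,\Lambda_\beta(1-\theta)\ge1\quad\text{for all }\theta\in(0,1).\tag{R}$$

**Proposition 2 (The hyperbola).** *For $\alpha,\beta\in[1,4]$, condition (R) is equivalent to $(\alpha-1)(\beta-1)\ge1/9$. For any $\alpha,\beta\ge1$ satisfying (R), there are $\lambda\in[1,\alpha)$ and $\lambda'\in[1,\beta)$ such that*

$$(\alpha-\lambda)\Big(\frac1{\theta^2}-\frac1\lambda\Big)\cdot(\beta-\lambda')\Big(\frac1{(1-\theta)^2}-\frac1{\lambda'}\Big)\ge1\quad\text{for all }\theta\in(0,1).\tag{2}$$

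We also need a version of the minimax reformulation of Anonymous (2027, Lemma 1) in which each objective has its own prior.

**Lemma 1 (One prior per objective).** *Fix an instance with random information and known Hessians. Suppose that for all finitely supported priors $P_1,\dots,P_m$ on $S$, some measurable rule $\delta(\omega)\in C$ satisfies*

$$\mathbb E_{D\sim P_j}\mathbb E_\omega\,\rho_j(\delta(\omega);D)\le r_j\mathsf R_j\quad\text{for every }j.$$

*Then $r$ is attained.*

## 4 Lower Bounds on Simultaneous Optimality

The idea is to give each objective a pair of datasets that it regards as far apart and that the other objectives regard as identical. Each objective then wants the output near the midpoint of its own pair.

**Example 1 (Four datasets with the same inputs).** *Let $d=3$ and $\epsilon>0$. Fix inputs with*

$$H_{\rm r}=\operatorname{diag}(1,2,\epsilon),\qquad H_{\rm f}=\operatorname{diag}(1,0,2).$$

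*Choose four vectors of retained labels whose retrained models are $(1,\pm1,0)$ and $(-1,0,\pm1)$.*

The weight $(\frac12,0,0)$ has retain risk $\frac94+\epsilon$, and $(-\frac12,0,0)$ has forget risk $\frac94$. For an arbitrary weight $w$, the first pair forces retain risk at least $(w_1-1)^2+2$. The second pair forces forget risk at least $(w_1+1)^2+2$. One of these is at least $3$, so letting $\epsilon\to0$ rules out every common factor below $4/3$.

This is the setting in which Anonymous (2027, Appendix D.1) find a common minimizer for every fixed prior. The two facts are consistent, since the two risks here are driven by different priors.

The construction extends to the whole frontier. The proofs of the next two theorems are in Appendix C.

**Theorem 1 (Lower bound, deterministic information).** *Consider linear least squares with $m\ge2$ objectives and uncertainty $(\kappa_1,\dots,\kappa_m)$. Suppose $r\in[1,\infty)^m$ violates (D).*

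1. *There is an instance with at most $2m$ datasets and $d\le2m-1$ on which $r$ is not attained.*
2. *Suppose also that $m=2$ and $\kappa_2=1$. For every $\kappa'>\kappa_1$, there is an instance with uncertainty $(\kappa',1)$ and $d\le4$ on which $r$ is not attained, and whose datasets all share $w^\star$ and $D_f$.*

Some slack in part 2 is necessary when $\kappa_1=1$. Given $w^\star$, $D_f$ and an exact, invertible retained Hessian, a Newton step recovers $z_D$. The theorem shows that any relative error in the Hessian restores the whole tradeoff.

Random information creates a further difficulty. An observation may be common under the datasets that matter to one objective and rare under those that matter to the other.

**Theorem 2 (Lower bound, random information).** *Consider linear least squares with random information and known Hessians.*

1. *Let $m=2$. If $\alpha,\beta\ge1$ violate (R), then $(\alpha,\beta)$ is not attained on some instance with four datasets and $d=3$, in which $\omega$ is one uniformly drawn retained sample.*
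2. *For $m\ge2$ objectives, no common factor below $\big(\frac12+\frac12\sqrt{m-1}\big)^2$ is guaranteed.*

## 5 Pareto Tradeoff for a ReLU Neuron

Theorem 1 shows that the price grows with the uncertainty in the curvature. For a ReLU model, even the exact Hessian at $w^\star$ says nothing about samples that are inactive there. Anonymous (2027) use inactive samples to raise each risk separately. We use the same device to keep both separate optima small while making them incompatible.

**Example 2 (One parameter).** *Fix $k\ge2$, $n\ge k+3$ and $\gamma\in(0,1)$, and put $N=\lfloor(n-k-1)/2\rfloor$. Let $\phi_w(x)=\mathrm{ReLU}(wx)$ with $|w|\le1/\gamma$. The feasible set is $\{D^{(1)},D^{(\gamma)}\}$. The retained part of $D^{(c)}$ has $N$ copies of $(1,1)$ and $N+1$ copies of $(-c,1)$, together with one sample $(0,0)$ if $n-k$ is even. The forget set has $k$ copies of $(1,1)$.*

**Theorem 3 (Forgetting costs order $n-k$).** *In Example 2:*

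1. ***Identical local information.*** *The datasets share $D_f$, the unique original model $w^\star=1$, and the entire loss function on $w\ge0$.*
2. ***Small separate optima.*** *$\mathsf R_{\rm r}\le1$ and $\mathsf R_{\rm f}=0$.*
3. ***Joint lower bound.*** *Every randomized algorithm satisfies*
$$\frac{1+\gamma}{1-\gamma}\sqrt{\frac{\mathsf R_{\rm r}(\mathcal U)}N}+\sqrt{\frac{\mathsf R_{\rm f}(\mathcal U)}k}\ \ge\ 1 .$$
4. ***Near tightness.*** *Returning $t\in[0,1]$ gives retain risk $N(1-t)^2+1$ and forget risk $kt^2$.*

The proof is in Appendix D. Take $\gamma=1/3$, so that inputs, labels and weights are bounded by absolute constants. Keeping $w^\star$ gives risks $(1,k)$. Any algorithm with forget risk at most $k/4$ has retain risk at least $N/16$. The $O(k)$ upper bound of Anonymous (2027, Theorem 2) therefore cannot be extended to algorithms that must remove a fixed fraction of the forget risk. Since $\mathsf R_{\rm f}=0$ and $N$ is arbitrary, no finite pair $(\alpha,\beta)$ is guaranteed for this model.

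## 6 Upper Bounds: Attaining the Frontiers

We return to linear models. The proofs for this section are in Appendix E.

**An equilibrium for deterministic information.** Let $a_j$ be a minimax weight for objective $j$ alone. Given shares $s_j$, consider the game in which player $j$ chooses $c_j\in C$, the outcome is

$$w=\sum_js_jc_j,$$

and player $j$ tries to minimize $\|w-a_j\|_{A_j}$. This is a multidimensional form of the average voting game (Renault & Trannoy, 2005). An equilibrium gives every objective the price of its share.

**Theorem 4 (Upper bound, deterministic information).** *For every linear least-squares instance with uncertainty $(\kappa_1,\dots,\kappa_m)$ and all shares $s_j\ge0$ summing to $1$, there is $w\in C$ with*

$$\sup_{D\in S}\rho_j(w;D)\le\psi_{\kappa_j}(s_j)\,\mathsf R_j\quad\text{for every }j.$$

The game is needed only to prove existence. For finite $S$, the values $\mathsf R_j$ and a weight meeting these bounds are solutions of second-order cone programs.

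**Blending posterior means for random information.** By Lemma 1, it suffices to handle one prior per objective. We average the posterior means of $z_D$, using weights that depend on how likely the observation is under each prior.

**Theorem 5 (Upper bound, random information).** *On every linear least-squares instance with random information and known Hessians:*

1. *For $m=2$, every pair $(\alpha,\beta)$ satisfying (R) is attained.*
2. *For $m\ge2$, the common factor $\big(1+\frac12\sqrt{m-1}\big)^2$ is attained.*

The proof uses nothing specific to datasets. It shows that in any dominated statistical experiment with a bounded estimand in $\mathbb R^d$, any two fixed quadratic losses admit one estimator within $4/3$ of minimax for both.

**Corollary 1 (Exact frontiers).** *In linear least squares with deterministic information, $r$ is guaranteed if and only if (D) holds. With random information and known Hessians, $(\alpha,\beta)$ is guaranteed if and only if (R) holds. In particular:*

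1. *With known Hessians and $m=2$, the best common factor is $4/3$ for both kinds of information.*
2. *With known Hessians and $m=2$, forget factor $1$ costs retain factor exactly $4$ under deterministic information. Under random information, no finite retain factor suffices.*
3. *With deterministic information and uncertainty $(\kappa,1)$, forget factor $1$ costs retain factor exactly $(1+\sqrt\kappa)^2$. Every finite forget factor $\beta\ge4$ costs exactly $(\kappa+1)^2/(4\kappa)$.*
4. *With known Hessians and $m\ge4$, the best common factor is $4(1-1/m)^2$ under deterministic information and $m/4+\Theta(\sqrt m)$ under random information.*

## 7 Discussion and Conclusion

Separate minimax bounds for retaining and forgetting need not describe any single algorithm. For linear models with known Hessians, they do so up to the sharp factor $4/3$. The gap grows linearly with the uncertainty in the retained Hessian, and for a ReLU neuron it can be of the order of the retained set's size.

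For linear least squares, this answers a minimax form of the question of Anonymous (2027, Section 7, item (iv)) on provable multi-objective unlearning. Our frontiers are worst-case statements over feasible sets, and a particular instance may allow better factors. We make no claim of efficient computation for infinite feasible sets.

**Future directions.** (i) What is the exact frontier when the information is random and the Hessians are also uncertain? (ii) What is the exact factor for $m\ge3$ objectives under random information? (iii) What replaces $\psi_\kappa$ for cross-entropy loss?

## AI USE STATEMENT

The results, proofs and text of this paper were produced by an AI system. The proofs have not been independently reviewed or machine-checked.

## REPRODUCIBILITY STATEMENT

The paper has no experiments. Section 2 lists the assumptions, and Appendices B–E prove the results.

## A Related Works

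**Unlearning with limited information.** The closest work is Anonymous (2027). We take from it the feasible-set model, the two risks, the use of priors with a bias–variance decomposition, and the device of inactive ReLU samples. Xie et al. (2026) prove minimax rates for estimating the retained parameter from the trained model, the forget set and a retained subsample. Regehr et al. (2026) study optimal utility under certified unlearning. Cherapanamjeri et al. (2025) and Radić et al. (2026) bound how much a learner must remember to support deletions. We instead fix the information and compare one algorithm with several minimax benchmarks.

**Multi-objective unlearning.** Jin et al. (2025) balance retain and forget gradients. Chen et al. (2026) characterize when a local step that raises the forget loss by a prescribed amount must raise the retain loss, to first order. Those conflicts persist with full access to the data. Ours arises only from missing information, since the retrained model makes all our costs zero.

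**Optimal recovery and compromise decisions.** With deterministic information and a known Hessian, $\sqrt{\mathsf R_j}$ is the Chebyshev radius of the set of retrained models. Any point of a set is within a factor $2$ of optimal as a center, in every seminorm (Traub et al., 1988; DeVore et al., 2017). This gives the factor $4$ for squared error, and Theorems 1 and 4 replace it with the sharp region for $m$ Euclidean seminorms. Kempthorne (1988) characterizes rules that compromise between Bayes risks, or between a Bayes risk and a maximum risk, under different losses. Theorems 2 and 5 determine the worst-case cost of a compromise between two maximum risks. Renault & Trannoy (2005) study equilibria of average voting as a protection for minorities. The constant $(\kappa+1)^2/(4\kappa)$ is that of the Kantorovich inequality.

## B Price Functions

We use the following form of the minimax theorem of Sion (1958). Let $X,Y$ be convex subsets of topological vector spaces, with $X$ compact. If $F$ is lower semicontinuous and quasi-convex in $x$, and upper semicontinuous and quasi-concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

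### B.1 Proof of Proposition 1

The feasible set in (1) is compact. It contains $u=(0,1)$, $G=I$, $t=0$, which has value $1$. It shrinks as $s$ grows, because $u_1\le1$.

Suppose $\psi_\kappa(s)>r\ge1$ and $s<1$. A maximizer has $t>0$, since $t=0$ gives value at most $1$. For $s'$ slightly larger than $s$, replace $t$ by $\min\{t,1-s'+s'u_1\}$. The new triple is feasible for $s'$ and still has value above $r$. Together with monotonicity, this proves closedness.

For $s=0$, the triangle inequality gives $\|te-u\|_G\le\sqrt\kappa+1$. Equality holds at $G=\kappa I$, $u=-e/\sqrt\kappa$, $t=1$.

For the remaining formulas, the objective is convex in $t$ and at most $1$ at $t=0$. It therefore suffices to examine $t=1-s+su_1$.

For $s=1$, the value there is $G_{22}u_2^2$. Its maximum over $\|u\|_G\le1$ is $G_{22}(G^{-1})_{22}$, and a change of sign ensures $u_1\ge0$. Since $G+\kappa G^{-1}\preceq(\kappa+1)I$, the AM–GM inequality bounds this product by $(\kappa+1)^2/(4\kappa)$. Equality holds when $G$ has eigenvalues $1,\kappa$ and eigenvectors $(1,\pm1)$.

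For $\kappa=1$, put $\theta=1-s$ and $x=-u_1$. Maximizing over $u_2$ gives $\theta^2(1+x)^2+1-x^2$, which is concave on $[-1,1]$.

- If $\theta^2\le\frac12$, the maximum is $1/(1-\theta^2)$, at $x=\theta^2/(1-\theta^2)$. There $t=\theta/(1+\theta)\ge0$.
- If $\theta^2\ge\frac12$, the maximum is $4\theta^2$, at $x=1$. There $t=2\theta-1\ge0$.

Both maximizers are feasible, which proves the formula. □

### B.2 Proof of Proposition 2

Let $\alpha,\beta\le4$. At $\theta=\frac12$, condition (R) reads $9(\alpha-1)(\beta-1)\ge1$. Conversely, taking $\lambda=1$ in both maxima gives

$$\Lambda_\alpha(\theta)\Lambda_\beta(1-\theta)\ge(\alpha-1)(\beta-1)\Big(1+\frac2{\theta(1-\theta)}\Big)\ge9(\alpha-1)(\beta-1).$$

For the second claim, let $F(\lambda,\lambda';\theta)$ be the left side of (2), defined on $[1,\alpha]\times[1,\beta]\times(0,1)$. It is continuous. In $(\lambda,\lambda')$ it is a product of two non-negative concave functions, and hence quasi-concave. Since $\lambda\ge1$,

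$$\frac{d^2}{d\theta^2}\log\Big(\frac1{\theta^2}-\frac1\lambda\Big)=\frac2{\theta^2}-\frac1{(\sqrt\lambda+\theta)^2}-\frac1{(\sqrt\lambda-\theta)^2}\ge\frac1{\theta^2}-\frac1{(1-\theta)^2}.$$

The corresponding lower bound for the factor containing $\lambda'$ is the negative of this one. So $F$ is log-convex or identically zero as a function of $\theta$. Sion's theorem, applied to $-F$, gives

$$\max_{\lambda,\lambda'}\inf_\theta F=\inf_\theta\Lambda_\alpha(\theta)\Lambda_\beta(1-\theta)\ge1 .$$

A maximizer has $\lambda<\alpha$ and $\lambda'<\beta$, since $F$ vanishes otherwise. □

### B.3 Proof of Lemma 1

The $C$-valued rules form a convex set. This set is compact in the weak-* topology of $L^\infty$ when the dominating measure is $\sigma$-finite, and in the product topology when it is a counting measure. In either topology, each function

$$F_{j,D}(\delta)=\int p_D\,\|\delta-z_D\|_{A_j}^2-r_j\mathsf R_j$$

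is convex and lower semicontinuous. We need a rule on which all these functions are non-positive. By compactness, it suffices to treat finitely many pairs $(j,D)$.

Let $\pi$ be a distribution on these pairs, and let $P_j$ be its conditional law given $j$. If $j$ has probability zero, choose any point mass for $P_j$. The hypothesis provides a rule with $\mathbb E_\pi F_{j,D}(\delta)\le0$. Sion's theorem then gives

$$\min_\delta\max_{(j,D)}F_{j,D}(\delta)=\max_\pi\min_\delta\mathbb E_\pi F_{j,D}(\delta)\le0 .\qquad\square$$

## C Lower Bounds

Any vector $z$ and matrices $H_1\succ0$ and $H_2,\dots,H_m\succeq0$ are realized by a dataset. Use the rows of $H_j^{1/2}$ as the inputs of group $j$, take retained labels $H_1^{1/2}z$, and set the forget labels to $0$. The unique retrained model is $z$. We may therefore describe instances by their retrained models and matrices.

### C.1 Proof of Theorem 1

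Write $\rho_j(w)=\max_{D}\rho_j(w;D)$.

**Step 1: a reflected pair.** Suppose $\psi_\kappa(s)>r\ge1$, and let $(u,G,t)$ be a maximizer in (1). Then $t>0$. Also $u_1<1$, since otherwise $u=e$ and the value is at most $(1-t)^2\le1$.

Let $(u^+,G^+)=(u,G)$, and let $(u^-,G^-)$ be its reflection in the first axis. Define

$$g(v)=\max_\pm\|v-u^\pm\|^2_{G^\pm},\qquad v\in\mathbb R^2 .$$

This function is convex and even in $v_2$, so $g(v)\ge g(v_1e)$. It also satisfies $g(0)\le1\le r<g(te)$. By continuity, there is $\tau\in(0,t)$ with $g(\tau e)>r$. Convexity along the first axis now gives

$$g(v)\ge g(\tau e)>r\ \text{ whenever } v_1\ge\tau,\qquad\text{where } \tau<1-s(1-u_1).\tag{3}$$

**Step 2: an instance with possibly singular matrices.** We construct an instance and numbers $b_j\ge\min_w\rho_j(w)$ such that

$$\inf_w\max_j\big[\rho_j(w)-r_jb_j\big]>0.\tag{4}$$

*Case 1: $\psi_{\kappa_j}(1)>r_j$ for some $j$.* Apply Step 1 with $(\kappa_j,1,r_j)$. Take $d=2$ and two datasets with retrained models $u^\pm$. Let $H_j=G^\pm$, and let $H_i=ee^\top$ for $i\ne j$. The weights $0$ and $u_1e$ show that we may take $b_j=1$ and $b_i=0$.

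If $w_1\ge\tau$, then $\rho_j(w)\ge g(\tau e)>r_j$. If $w_1<\tau$, then $\rho_i(w)\ge(u_1-\tau)^2>0$. This proves (4).

*Case 2: $\psi_{\kappa_j}(1)\le r_j$ for all $j$.* By Proposition 1, the numbers $\sigma_j=\min\{s:\psi_{\kappa_j}(s)\le r_j\}$ exist. Their sum exceeds $1$, because otherwise increasing them would give (D). Hence $J=\{j:\sigma_j>0\}$ has at least two elements.

For $j\in J$, put $s_j=\sigma_j/\sum_i\sigma_i$. Then $s_j<\sigma_j$, so $\psi_{\kappa_j}(s_j)>r_j$. Step 1 supplies $u_j^\pm$, $G_j^\pm$, $g_j$ and $\tau_j$. Let $h_j<1$ be the common first coordinate of $u_j^\pm$.

Take $d=2|J|-1$, and let the retrained models $z_{j,\pm}$, for $j\in J$, be the vertices of a simplex. Define affine maps $T_j:\mathbb R^d\to\mathbb R^2$ by

$$T_jz_{j,\pm}=u_j^\pm,\qquad T_jz_{i,\pm}=e\quad(i\ne j),$$

and let $L_j$ be the linear part of $T_j$. For objective $j\in J$, use the matrix $L_j^\top G_j^\pm L_j$ on datasets $(j,\pm)$ and $L_j^\top L_j$ on all others. Its uncertainty is at most $\kappa_j$, and

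$$\rho_j(w)=\max\big\{g_j(T_jw),\ \|T_jw-e\|^2\big\}.$$

The image of $T_j$ is an affine space containing $e$ and $h_je$, so it contains $0$. We may therefore take $b_j=1$. For $j\notin J$, take $H_j=0$ and $b_j=0$.

Given $w$, let $\pi_j\in\mathbb R$ be the sum of its barycentric coordinates on $z_{j,+}$ and $z_{j,-}$. Since $\sum_J\pi_j=1=\sum_Js_j$, some $j$ has $\pi_j\le s_j$. For this $j$,

$$(T_jw)_1=1-\pi_j(1-h_j)\ge1-s_j(1-h_j)>\tau_j .$$

By (3), $\rho_j(w)\ge g_j(\tau_je)>r_j$. This proves (4).

**Step 3: realization by datasets.** Add $\epsilon I$ to every $H_1(D)$. This preserves the uncertainty bound, decreases no cost, and gives $\mathsf R_1\le b_1+O(\epsilon)$. The instance is now realized by datasets. The gap in (4) is strictly positive, so $r$ is not attained for small $\epsilon$. This proves part 1.

**Step 4: sharing $w^\star$ and $D_f$.** Let $m=2$ and $\kappa_2=1$, so that $H_2$ does not depend on $D$. Start from the instance of Step 3 and add a coordinate $w_0$. For large $M$, choose samples whose retained and forget losses are, respectively,

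$$M^2(w_0-1)^2+\|w-w_0z_D\|^2_{H_1(D)}\qquad\text{and}\qquad M^2(w_0+1)^2+\|w\|^2_{H_2}.$$

Such samples exist because both expressions are sums of squares of affine functions. The forget samples do not depend on $D$. The full loss has the unique minimizer $w^\star=0$, and the retrained model is $(1,z_D)$.

Put $\eta=\max_D\|z_D\|_{H_1(D)}/M$. The new retained quadratic form is

$$(v_0,v)\mapsto M^2v_0^2+\|v-v_0z_D\|^2_{H_1(D)}.$$

By the triangle inequality, it lies between $(1-\eta)^2$ and $(1+\eta)^2$ times $M^2v_0^2+\|v\|^2_{H_1(D)}$. Its uncertainty is therefore at most $\kappa_1(1+\eta)^2/(1-\eta)^2$, which is below $\kappa'$ for large $M$.

Both costs of $(w_0,w)$ are at least $(1-\eta)^2$ times the old costs of $w$. They equal the old costs when $w_0=1$, so neither minimax risk increases. The strict gap thus survives for large $M$, which proves part 2. □

### C.2 Proof of Theorem 2

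**Part 1.** Fix a $\theta$ at which (R) fails. Choose rational $p,q\in(0,1)$ such that $\ell=p/q$ satisfies $\ell>\Lambda_\alpha(\theta)$ and $1/\ell>\Lambda_\beta(1-\theta)$. Define

$$F_\theta(\xi,\ell)=\theta^2(\xi+\sqrt\ell)^2+1-\xi^2 .$$

We claim that some $\xi\in[0,1]$ has $F_\theta(\xi,\ell)>\alpha$. Put $\ell_0=\Lambda_\alpha(\theta)$. If $\theta\sqrt\alpha\ge1$, take $\xi=1$. Otherwise take $\xi=\theta^2\sqrt{\ell_0}/(1-\theta^2)$, whose square is $\theta^2(\alpha-1)/(1-\theta^2)\le1$. In both cases $F_\theta(\xi,\ell_0)=\alpha$, and $F_\theta$ is strictly increasing in $\ell$. This proves the claim. In the same way, some $\xi'\in[0,1]$ has $F_{1-\theta}(\xi',1/\ell)>\beta$.

Take a first pair of datasets with retrained models $(0,\pm1,0)$ and a second pair with retrained models $(1,0,\pm1)$. Let

$$A_1=\tfrac1p\operatorname{diag}\big((\xi+\sqrt\ell)^2,\ 1-\xi^2,\ 0\big)+\epsilon I,\qquad A_2=\tfrac1q\operatorname{diag}\big((\xi'+1/\sqrt\ell)^2,\ 0,\ 1-\xi'^2\big).$$

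Pad each retained set to a large size $M$ with samples whose input is $0$. This changes no cost. Give label $0$ to $pM$ of these samples in the first pair and to $qM$ of them in the second pair, and call such samples *blank*. Give the other padding samples a label in $\{1,2,3,4\}$ that names the dataset.

Consider a rule that returns $z_D$ on a naming sample and $0$ on the three samples with nonzero input. On a blank sample, let it return $(\xi/(\xi+\sqrt\ell),0,0)$. Up to $O(\epsilon+1/M)$, its retain risk is $\xi^2+(1-\xi^2)=1$ on the first pair and $(q/p)\ell=1$ on the second. The symmetric rule does the same for the forget risk. Hence

$$\mathsf R_1,\ \mathsf R_2\le1+O(\epsilon+1/M).$$

Now let $w$ be the mean output of any algorithm on a blank sample. If $w_1\ge\theta$, its retain risk on one dataset of the first pair is at least $F_\theta(\xi,\ell)>\alpha$. If $w_1<\theta$, its forget risk on one dataset of the second pair is at least $F_{1-\theta}(\xi',1/\ell)>\beta$. These lower bounds do not depend on $\epsilon$ or $M$. Taking $\epsilon$ small and $M$ large proves part 1.

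**Part 2.** Index the coordinates by the two-element subsets of $[m]$, so that $d=\binom m2$. Let $A_j$ be the projection onto the coordinates that contain $j$, and then add $\epsilon I$ to $A_1$. Take one dataset for each $(i,z)\in[m]\times\{0,1\}^d$, with retrained model $z$. The label of an extra zero-input sample records $i$.

On dataset $(i,z)$, draw $j\ne i$ uniformly, and let $z'$ be $z$ with coordinate $\{i,j\}$ flipped. The observation is the unordered pair

$$\omega=\{(i,z),(j,z')\}.$$

It reveals every coordinate of the retrained model except $\{i,j\}$.

Put $\tau=1/(1+\sqrt{m-1})$ and fix an objective $l$. Consider the rule that returns all revealed coordinates correctly. If one of the two candidates has index $l$, it sets the remaining coordinate in $[0,1]$ at distance $\tau$ from that candidate's value. Otherwise it sets that coordinate to $0$. Up to $O(\epsilon)$, its risk for objective $l$ is $\tau^2$ on datasets with index $l$, and $(1-\tau)^2/(m-1)=\tau^2$ on all others. Hence $\mathsf R_l\le\tau^2+O(\epsilon)$.

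Under the uniform prior, the two candidates are equally likely given $\omega$. Any algorithm therefore has mean squared error at least $1/4$ on the unrevealed coordinate. That coordinate is counted by objective $i$, where $i$ is the index of the true dataset. So $\max_i\mathsf R_i(\mathcal U)\ge1/4$. Letting $\epsilon\to0$ rules out every common factor below $1/(4\tau^2)$. □

## D Pareto Tradeoff: Proof of Theorem 3

The retained loss is

$$L(w;D_r^{(c)})=\begin{cases}N(w-1)^2+N+1,&w\ge0,\\ N+(N+1)(c|w|-1)^2,&w\le0.\end{cases}$$

Its unique minimizer is $-1/c$, with value $N$. The forget loss is $k(\mathrm{ReLU}(w)-1)^2$. On $w\ge0$, the full loss does not depend on $c$ and has its unique minimum $N+1$ at $w=1$. On $w\le0$, it is at least $N+k>N+1$. This proves Property 1.

Both retrained models predict $0$ on the forget input, so $\rho_{\rm f}(w;D^{(c)})=k\,\mathrm{ReLU}(w)^2$. Property 4 follows from the display above. Taking $t=1$ and $t=0$ gives Property 2.

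For Property 3, give probability $\gamma/(1+\gamma)$ to $c=1$ and $1/(1+\gamma)$ to $c=\gamma$. Put $b=(1-\gamma)/(1+\gamma)$. For every $t\ge0$,

$$\mathbb E_c(ct-1)^2=\gamma\Big(t-\frac2{1+\gamma}\Big)^2+b^2\ge b^2 .$$

Combining this with the formula for $w\ge0$ gives, for every $w$,

$$\mathbb E_c\,\rho_{\rm r}(w;D^{(c)})\ge Nb^2\big(1-\mathrm{ReLU}(w)\big)^2 .$$

Let $Y=\mathrm{ReLU}(w)$ for $w\sim\mathcal U$. The law of $Y$ does not depend on $c$. By Minkowski's inequality,

$$1\le\sqrt{\mathbb E(1-Y)^2}+\sqrt{\mathbb EY^2}\le\frac1b\sqrt{\frac{\mathsf R_{\rm r}(\mathcal U)}N}+\sqrt{\frac{\mathsf R_{\rm f}(\mathcal U)}k}.\qquad\square$$

## E Upper Bounds

### E.1 Proof of Theorem 4

The function $\sup_D\rho_j(\cdot;D)$ is finite and convex. It is invariant under $\ker A_j$ and coercive on the quotient. It therefore has a minimizer $a_j$, with value $\mathsf R_j$.

For $c=(c_1,\dots,c_m)\in C^m$, put $w(c)=\sum_is_ic_i$. Let $\Pi_C$ be Euclidean projection onto $C$. The map

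$$c\longmapsto\Big(\Pi_C\big(c_j-A_j(w(c)-a_j)\big)\Big)_{j=1}^m$$

is continuous from $C^m$ to itself. By Brouwer's theorem, it has a fixed point $c$. Write $w=w(c)$. The optimality condition for the projection gives

$$\langle w-a_j,\ z-c_j\rangle_{A_j}\ge0\qquad\text{for all }z\in C\text{ and all }j.\tag{5}$$

Fix $j$ and $D$. Work in the Euclidean space $\mathbb R^d/\ker A_j$, with inner product $A_j$ and origin $a_j$. On this space, $H_j(D)$ is a quadratic form between $I$ and $\kappa_jI$. Every retrained model has norm at most $\sqrt{\mathsf R_j}$, and hence so does every point of $C$.

If $w=0$ in this space, then $\rho_j(w;D)\le\mathsf R_j$ and we are done. Otherwise $\mathsf R_j>0$, and we rescale so that $\mathsf R_j=1$. Write $w=te$ with $t>0$ and $\|e\|=1$. By (5), $\langle e,c_j\rangle\le\langle e,z_D\rangle$. Therefore

$$t=s_j\langle e,c_j\rangle+\sum_{i\ne j}s_i\langle e,c_i\rangle\le s_j\langle e,z_D\rangle+1-s_j .$$

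Restrict $H_j(D)$ to a plane containing $e$ and $z_D$, and call the restriction $G$. If the space is one-dimensional, first add an orthogonal direction on which $G$ is the identity. Since $\|z_D\|_G\le1$, the triple $(z_D,G,t)$ is feasible in (1). Hence

$$\rho_j(w;D)=\|te-z_D\|_G^2\le\psi_{\kappa_j}(s_j).\qquad\square$$

### E.2 Proof of Theorem 5

We verify the hypothesis of Lemma 1. Fix priors $P_1,\dots,P_m$. Let $p_i=\mathbb E_{D\sim P_i}\,p_D$, and let $\mu_i(\omega)\in C$ be the posterior mean of $z_D$ under $P_i$. Where $p_i=0$, let $\mu_i$ be a fixed point of $C$. The bias–variance decomposition gives

$$B_j(\delta):=\mathbb E_{D\sim P_j}\mathbb E_\omega\,\rho_j(\delta;D)=V_j+\int p_j\|\delta-\mu_j\|^2_{A_j},$$

where $V_j\ge0$ does not depend on $\delta$.

Fix an objective $j$ and any comparison rule $a(\omega)$ with $\mathsf R_j(a)<\infty$. Put $d_i=\|a-\mu_i\|_{A_j}$. The worst-case risk of $a$ bounds its average risk under every prior, including the priors of the other objectives. Thus

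$$V_j+\int p_jd_j^2\le\mathsf R_j(a),\qquad \int p_id_i^2\le\mathsf R_j(a)\quad(i\ne j).\tag{6}$$

The rules constructed below do not depend on $a$.

**Part 1.** Take $\lambda,\lambda'$ from Proposition 2, and define

$$f(\theta)=(\alpha-\lambda)(\theta^{-2}-1/\lambda),\qquad g(\theta)=(\beta-\lambda')\big((1-\theta)^{-2}-1/\lambda'\big).$$

The function $f$ is continuous and decreasing on $(0,1]$, and tends to infinity at $0$. Set $\delta=(1-\theta)\mu_1+\theta\mu_2$, where $\theta=\theta(\omega)$ is chosen as follows.

- If $p_2=0$, take $\theta=0$.
- If $p_2>0$ and $p_1/p_2\le f(1)$, take $\theta=1$.
- Otherwise, take the $\theta\in(0,1)$ with $f(\theta)=p_1/p_2$. Then (2) gives $g(\theta)\ge p_2/p_1$.

In all cases, $p_1\le f(\theta)p_2$ whenever $\theta>0$, and $p_2\le g(\theta)p_1$ whenever $\theta<1$.

Take $j=1$. We claim that, for every $\omega$,

$$p_1\|\delta-\mu_1\|^2_{A_1}\le\lambda p_1d_1^2+(\alpha-\lambda)p_2d_2^2.\tag{7}$$

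This is immediate if $p_1\theta=0$. Otherwise $f(\theta)>0$, so $h=\theta^{-2}-1/\lambda$ is positive. The triangle and Cauchy–Schwarz inequalities give

$$\|\delta-\mu_1\|^2_{A_1}\le\theta^2(d_1+d_2)^2\le\theta^2\Big(\frac1\lambda+h\Big)\Big(\lambda d_1^2+\frac{d_2^2}h\Big)=\lambda d_1^2+\frac{d_2^2}h .$$

Since $p_1/h\le(\alpha-\lambda)p_2$, inequality (7) follows. Integrating it, and using $\lambda\ge1$ and (6), we obtain

$$B_1(\delta)\le\lambda\Big(V_1+\int p_1d_1^2\Big)+(\alpha-\lambda)\int p_2d_2^2\le\alpha\,\mathsf R_1(a).$$

Taking the infimum over $a$ gives $B_1(\delta)\le\alpha\mathsf R_1$. The same argument with $g$, $\lambda'$ and $1-\theta$ gives $B_2(\delta)\le\beta\mathsf R_2$.

**Part 2.** Let $p=\sum_ip_i$, and set $\delta=\sum_i(p_i/p)\mu_i$ where $p>0$. Observations with $p=0$ contribute nothing. For each $j$,

$$\|\delta-\mu_j\|_{A_j}\le d_j+\sum_{i\ne j}\frac{p_i}pd_i .$$

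By Cauchy–Schwarz,

$$p_j\Big(\sum_{i\ne j}\frac{p_i}pd_i\Big)^2\le\frac{p_j(p-p_j)}{p^2}\sum_{i\ne j}p_id_i^2\le\frac14\sum_{i\ne j}p_id_i^2 .$$

Minkowski's inequality and (6) now give

$$\sqrt{B_j(\delta)}\le\Big(V_j+\int p_jd_j^2\Big)^{1/2}+\frac12\Big(\sum_{i\ne j}\int p_id_i^2\Big)^{1/2}\le\Big(1+\frac{\sqrt{m-1}}2\Big)\sqrt{\mathsf R_j(a)} .$$

Taking the infimum over $a$ and applying Lemma 1 completes the proof. □

### E.3 Proof of Corollary 1

Theorems 1 and 4 give the first equivalence, and Theorems 2 and 5 give the second.

Some share is at most $1/m$, so the best common factor for deterministic information with known Hessians is $\psi_1(1/m)$. Items 1 and 4 then follow from Propositions 1 and 2 and from part 2 of Theorems 2 and 5.

For items 2 and 3, note that $\psi_1(s)=1$ only at $s=1$. Forget factor $1$ thus forces retain share $0$, whose price is $\psi_\kappa(0)$. A forget factor of at least $\psi_1(0)=4$ allows retain share $1$, whose price is $\psi_\kappa(1)$. Finally, $\Lambda_1\equiv0$, so (R) fails whenever $\beta=1$. □
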